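# The Limits of Maximum Entropy Feedback under I.I.D. Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-controller model of Li, Chen, Sun, Wierman and Low, a local controller summarizes its constraints by the maximum entropy feedback (MEF), and a central controller that knows the costs acts on this summary. We study what fraction of the offline cost savings such feedback can secure. Costs are linear with i.i.d. prices of known law, and the feasible set is a submodular base polytope, as for electric vehicles with fixed demands.

Over $T$ slots with continuous actions, MEF with relative error $\exp(-T^{1/5})$ and a prediction window of at most $T^{1/5}$ slots guarantees only a $\Theta(1/\log T)$ fraction. Reporting the feasible interval alone achieves the same order. The lower bound covers every central controller, and uses three vehicles and Pareto prices.

We then construct a different cost-blind feedback that secures one half of the savings without predictions. In the worst case, full information does no better. Finally, for on/off actions whose feasible schedules are the bases of a representable matroid, exact MEF also secures one half.

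**Key words:** online control; information aggregation; lower bounds; prophet inequalities; electric vehicle charging

## 1 INTRODUCTION

A grid operator that schedules flexible loads knows the prices but not the constraints of the loads. An aggregator knows the constraints but not the prices. Li et al. [1] connect the two with the *maximum entropy feedback* (MEF), which scores each action by the volume of feasible trajectories that it leaves open. Their controller, penalized predictive control (PPC), uses this score as a penalty.

The regret bound stated in [1] needs exact feedback and a causal invariance condition, and it is sublinear only for a growing prediction window. The main experiment in [1] instead uses learned feedback, no predictions, and an electric vehicle (EV) fleet. Guarantees for approximate MEF are left there as an open direction.

We ask how much MEF can deliver for such fleets, whatever controller reads it, and whether another summary can deliver more. Since adversarial costs can force linear regret even with full information [1, Theorem 5.1], we take prices to be i.i.d. We measure a policy by its expected *savings* over a fixed schedule, as a fraction of the offline savings.

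**Contributions of this paper.** Our results assume linear costs, a price law known to the central controller, and submodular constraints known to the local controller (Section 2).

First, we prove a lower bound for approximate MEF with continuous actions (Theorem 5.1). With relative error $\exp(-T^{1/5})$ and a window of up to $T^{1/5}$ slots, no central controller guarantees more than an $O(1/\log T)$ fraction. This order is attained using only the endpoints of the feasible interval (Theorem 5.2). In the worst case, the shape of an approximate MEF is therefore worth at most a constant factor.

Second, we show that the loss is avoidable. We introduce the *Shapley feedback*, which is also a cost-blind distribution on the current action. It secures one half of the offline savings without predictions, and it tolerates constant relative error (Theorem 5.3). One half is the best worst-case fraction even with full information (Proposition 1).

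Finally, we identify a case where MEF is optimal. If actions are on/off and the feasible schedules are the bases of a representable matroid, exact MEF secures one half (Theorem 5.4). The proof gives a new inequality for uniformly random bases (Corollary 5.1).

| Information at the central controller | Best worst-case fraction |
|---|---|
| All constraints, any window $w<T$ | $1/2$ |
| MEF with error $\exp(-T^{1/5})$, $w\le T^{1/5}$, continuous actions | $\Theta(1/\log T)$ |
| Feasible interval only, $w=1$ | $\Theta(1/\log T)$ |
| Shapley feedback, $w=1$ | $1/2$ |
| Exact MEF, $w=1$, bases of a representable matroid | $1/2$ |

**Related work.** MEF originates in [2]. The companion paper [3] proves an optimality property of PPC under regularity assumptions, with time-varying tuning parameters. The submodular structure of aggregate flexibility is developed in [4].

Prophet inequalities give a factor $1/2$ for matroids [5] and polymatroids [6]. For matroids with i.i.d. weights, Esfandiari and Hajiaghayi [7] obtain $0.6767$. These results compare total nonnegative values. They give no guarantee on savings, because adding a large constant to all values makes every base nearly optimal while leaving savings unchanged. Correa et al. [8] prove a tight factor $1/2$ for trading one unit of storage under i.i.d. prices. Theorem 5.3 extends that factor to all base polytopes, with aggregated information.

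Several ideas are borrowed.

- The potential in Theorem 5.3 is the remaining offline value, as in [5]. The quantile-cutoff analysis of [7] is the closest in method. Following the law of an offline solution is related to posterior matching [9], and inequality (B.2) is the "new better than used" property from reliability theory [10].
- Theorem 5.1 builds on the difficulty of selling over an unknown horizon [11]. We show that MEF can hide a horizon and a budget at once.
- Corollary 5.1 generalizes, for representable matroids, an entropy inequality that Anari, Oveis Gharan and Vinzant [12] prove for all matroids. Our proof adapts the duality behind the Cayley–Bacharach theorem [13].

**Notation and Conventions.** We write $[T]=\{1,\dots,T\}$, $u(A)=\sum_{t\in A}u_t$ and $A+t=A\cup\{t\}$. The random set $R_q$ contains each element of the relevant ground set independently with probability $q$. All policies are measurable. We use standard facts about base polytopes and matroids [14].

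## 2 MODEL

At each time $t\in[T]$ the central controller chooses $u_t\in\mathbb R$ and pays $c_tu_t$. The trajectory must lie in a set $S$ known to the local controller.

**Assumption 1.** The prices $c_t$ are i.i.d. with distribution function $F$ and finite mean $\bar c$. The central controller knows $F$. The local controller knows neither $F$ nor the prices.

**Assumption 2.** For a submodular function $f$ with $f(\emptyset)=0$, the feasible set is the base polytope
$$S=\{u\in\mathbb R^T:\ u(A)\le f(A)\text{ for all }A\subseteq[T],\ \ u([T])=f([T])\}.$$
Section 5.4 instead takes $S$ to be the set of integer points of such a polytope.

After a feasible history $u_{<t}$, the set $S(u_{<t})$ of feasible continuations is the base polytope of a submodular function $f_t$ on $\{t,\dots,T\}$. Here $f_1=f$, and for $A\subseteq\{t+1,\dots,T\}$,
$$m_t(A):=f_t(A+t)-f_t(A),\qquad f_{t+1}(A)=f_t(A)-(u_t-m_t(A))_+ .\tag{1}$$
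The marginal value $m_t(A)$ is nonincreasing in $A$. The feasible actions form the interval with endpoints $\underline u_t=m_t(\{t+1,\dots,T\})$ and $\overline u_t=m_t(\emptyset)$.

### 2.1 Dynamic regret and savings

Every fixed schedule has expected cost $\bar c f([T])$. Define
$$\mathrm{Sav}=\mathbb E\sum_t(\bar c-c_t)u_t,\qquad \mathrm{Sav}^*=\mathbb E\max_{u\in S}\sum_t(\bar c-c_t)u_t .$$
The expected dynamic regret is $\mathrm{Sav}^*-\mathrm{Sav}$. Securing half of the offline savings thus means halving the regret of a fixed schedule.

### 2.2 Example: EV charging

Each vehicle has an arrival time, a departure time, a rate limit and an energy demand. The station has a power limit. If all demands can be met, the aggregate profiles that meet them satisfy Assumption 2, with $f(A)$ the maximum flow of energy in the slots $A$.

Feasibility in this paper means membership in $S$. Dividing power among vehicles online is a separate problem in general. For the fleets in our lower bound, a fixed priority rule solves it.

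## 3 INFORMATION AGGREGATION

### 3.1 Feedback and predictions

With window $w$, a *feedback scheme* maps each feasible history $u_{<t}$ to a probability measure $p_t$ on the actions at times $t,\dots,\min\{t+w-1,T\}$. The central controller chooses $u_t$ from $p_1,\dots,p_t$, the prices up to time $t+w-1$, and private randomness. Thus $w=1$ means no predictions.

A scheme $\tilde p$ is an *$\varepsilon$-accurate* version of $p$ if, at every history and for every Borel set $E$,
$$e^{-\varepsilon}p_t(E)\le\tilde p_t(E)\le e^{\varepsilon}p_t(E).$$

### 3.2 Two forms of aggregate feedback

**Definition 3.1 (MEF).** The MEF is the law of the actions in the window when the continuation is uniform on $S(u_{<t})$.

This is the description in [1, Lemma 1]. Since total energy is fixed, we use volume in the affine hull of $S(u_{<t})$. For finite $S$ we use counting measure.

**Definition 3.2 (Shapley feedback).** Order $\{t,\dots,T\}$ uniformly at random, and let $\Pi$ be the set of slots preceding $t$. The Shapley feedback is the law of $m_t(\Pi)$.

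Its mean is the Shapley value of slot $t$. It describes a random greedy vertex of the remaining polytope, whereas MEF describes a uniformly random point. Linear costs are minimized at vertices, and vertices can move far while the volume barely changes.

## 4 QUANTILE CONTROL VIA AGGREGATE FEEDBACK

### 4.1 Key idea: match quantiles

PPC can save nothing at all. Take $T=2$, $w=1$, positive prices and $S=\{u\ge0:u_1+u_2=1\}$. The MEF is flat, so PPC chooses $u_1=0$ for every tuning parameter.

We therefore read the feedback differently. The controller draws its action from the feedback law, pairing high actions with low prices.

### 4.2 Algorithm: quantile control

Write $c_t=F^{-1}(\xi_t)$ with $\xi_t$ i.i.d. uniform on $(0,1)$. The controller obtains $\xi_t$ from $c_t$ by randomizing at atoms of $F$.

**Algorithm 1 (Quantile control).** At each time $t$:

1. Receive a law $p_t$ on the feasible actions, and let $P_t(y)=p_t((y,\infty))$.
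2. Choose $u_t=\inf\{y:P_t(y)\le\xi_t\}$.

Then $u_t>y$ exactly when $\xi_t<P_t(y)$. So $u_t$ has conditional law $p_t$, and the trajectory is feasible.

The next lemma removes $F$ from the analysis. For $q\in[0,1]$ and a function $f$ on a ground set $I$, put
$$\phi_q(p)=\min\{p(1-q),\,q(1-p)\},\qquad \Phi_q(f)=\mathbb Ef(R_q)-qf(I).$$

**Lemma 1.** *For quantile control, let $\mathrm{Sav}_q=\sum_t\mathbb E\int\phi_q(P_t(y))\,dy$. Then*
$$\mathrm{Sav}=\int_{\mathbb R}\mathrm{Sav}_{F(z)}\,dz,\qquad \mathrm{Sav}^*=\int_{\mathbb R}\Phi_{F(z)}(f)\,dz .$$

*Proof.* We have $\bar c-c_t=\int(\mathbf 1\{\xi_t\le F(z)\}-F(z))\,dz$, and Fubini's theorem applies because prices are integrable. Given the past,
$$\mathbb E\big[(\mathbf 1\{\xi_t\le q\}-q)\,\mathbf 1\{u_t>y\}\big]=\min\{q,P_t(y)\}-qP_t(y)=\phi_q(P_t(y)).$$
Integrating over $y$ and $z$ gives the first identity. For the second, the greedy vertex in increasing price order satisfies $u(A)=f(A)$ on all the sets $A=\{t:c_t\le z\}$ simultaneously. ∎

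Both integrands vanish when $F(z)\in\{0,1\}$. It therefore suffices to compare $\mathrm{Sav}_q$ with $\Phi_q(f)$ for $0<q<1$.

## 5 RESULTS

### 5.1 The full-information limit

We begin with a simple benchmark, analogous to the one in [8].

**Proposition 1.** *For $w<T$, no online policy guarantees a fraction greater than $1/2$ over all $S$ and $F$, even if it knows both. The same holds for on/off actions on representable matroids.*

*Proof.* Require one unit in total from slots $1$ and $T$, and zero elsewhere. Let the prices be $0,1,2$ with probabilities $\eta,1-2\eta,\eta$. Since $u_T=1-u_1$ is independent of $c_T$, we have $\mathrm{Sav}=\mathbb E(1-c_1)u_1\le\eta$. However, $\mathrm{Sav}^*=\frac12\mathbb E|c_1-c_T|=2\eta(1-\eta)$. Let $\eta\to0$. ∎

### 5.2 A fundamental limit of MEF

**Theorem 5.1 (Lower bound).** *Let $T$ be sufficiently large, $w\le T^{1/5}$ and $\varepsilon=\exp(-T^{1/5})$. Let $\Pr(c_t>z)=z^{-2}$ for $z\ge1$. There is a finite family of EV fleets, each with at most three vehicles and continuous power levels, with the following property.*

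*Suppose that a possibly randomized central controller is feasible on every fleet of the family under every $\varepsilon$-accurate MEF. Then for some fleet and some $\varepsilon$-accurate MEF,*
$$\mathrm{Sav}\le\frac{C}{\log T}\,\mathrm{Sav}^*,$$
*where $\mathrm{Sav}^*>0$ and $C$ is an absolute constant.*

The proof is in Appendix A. In each hard fleet, charging can be paused for a total of $k$ slots before a deadline $n$. A uniformly random schedule almost never comes near this limit. The feedback therefore conceals both $k$ and $n$ until it is too late to use them. The prices can also be truncated and rescaled to lie in $[0,1]$ (Remark 1).

**Theorem 5.2 (Matching guarantee).** *Under Assumptions 1 and 2, a randomized controller with $w=1$ that receives only $[\underline u_t,\overline u_t]$ achieves*
$$\mathrm{Sav}\ge\frac{\mathrm{Sav}^*}{4\lceil\log_4T\rceil+2}.$$

Every $\varepsilon$-accurate MEF reveals this interval as the support of its first marginal. Hence Theorem 5.1 is tight up to a constant factor.

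### 5.3 An optimal feedback

**Theorem 5.3 (Shapley feedback).** *Under Assumptions 1 and 2, quantile control with $\varepsilon$-accurate Shapley feedback and $w=1$ achieves*
$$\mathrm{Sav}\ge\tfrac12e^{-2\varepsilon}\,\mathrm{Sav}^*.$$

This applies in particular to the fleets of Theorem 5.1. Theorems 5.2 and 5.3 are proved in Appendix B.

### 5.4 On/off actions

Suppose the station is either off or delivers one unit to one vehicle, and demands are integers. The feasible schedules are then the bases of a transversal matroid. Such a matroid is *representable*: its bases are the column bases of a matrix over some field.

**Theorem 5.4 (MEF with on/off actions).** *Let $S\subseteq\{0,1\}^T$ consist of the indicator vectors of the bases of a representable matroid. Under Assumption 1, quantile control with $\varepsilon$-accurate MEF and $w=1$ achieves*
$$\mathrm{Sav}\ge\tfrac12e^{-\varepsilon T}\,\mathrm{Sav}^*.$$

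The error allowed in Theorem 5.1 is harmless here. The proof, in Appendix C, also gives the following inequality.

**Corollary 5.1.** *Let $B$ be a uniformly random basis of a representable matroid on $[T]$, and let $P_t=\Pr(t\in B\mid B\cap[t-1])$. Let $\phi$ be continuous and concave on $[0,1]$, with $\phi(0)=\phi(1)=0$. Then for every $y$ in the base polytope,*
$$\sum_t\mathbb E\,\phi(P_t)\ge\frac12\sum_t\phi(y_t).$$

For the binary entropy, the left side is the logarithm of the number of bases, and we recover the square-root bound of [12] for these matroids.

The restriction to two power levels cannot be removed from Theorem 5.4.

**Example 1 (More power levels).** Fix $d\ge2$, and let $S$ be the set of nonnegative integer vectors with sum $d$. Let the price be $0$ with probability $q=T^{-3/2}$ and $1$ otherwise. With exact MEF, quantile control produces a uniform point of $S$. Its last nonzero slot has mean $(dT+1)/(d+1)$, and $\Pr(u_t\ge2)=O(T^{-2})$.

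Use $\phi_q(p)\le q\mathbf 1\{p>0\}$ on the first level and $\phi_q(p)\le p$ on the others. This gives $\mathrm{Sav}\le q(dT+1)/(d+1)+O(1/T)$. Since $\mathrm{Sav}^*=(1-o(1))dqT$, the fraction is at most $1/(d+1)+o(1)$.

## 6 CONCLUDING REMARKS AND FUTURE DIRECTIONS

For submodular constraints and i.i.d. prices, aggregation need not reduce the worst-case savings guarantee. The choice of summary matters, however. MEF is optimal for on/off fleets, while with continuous actions a tiny error in it can cost a logarithmic factor.

Three questions remain open. Theorem 5.1 does not cover a controller that decodes exact MEF to unlimited precision. We do not know whether Theorem 5.4 holds for nonrepresentable matroids. Finally, our positive results do not address correlated prices or arrivals unknown to the local controller.

## APPENDIX

## A PROOF OF THEOREM 5.1

### Step 1. Construct the fleets

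Set $W=\lceil T^{1/5}\rceil$, $J=\lfloor\frac1{36}\log_4T\rfloor$ and $\Gamma=4^J$. For $i,j\in[J]$, define
$$k_i=W\Gamma4^i,\qquad n_j=W^2\Gamma^44^j,\qquad D=k_J=W\Gamma^2,\qquad \kappa=4WD/T .$$
Since $\frac45+\frac7{36}<1$, for large $T$ we have $n_J\kappa=4W^4\Gamma^7/T\le1$. Also $n_J\le T/2-1$.

The station limit is $1$. We describe schedules by the unused power $z_t=1-u_t$. The family consists of
$$Z_0=\{z\in[0,1]^T:z([T])=D\}$$
and, for each $(k,n)=(k_i,n_j)$,
$$Z_{k,n}=\{z\in Z_0:\ z([n])\le k,\ \ z_t\le\kappa\text{ for }t>n\}.$$

A single vehicle with rate $1$ and demand $T-D$ realizes $Z_0$. The following fleet realizes $Z_{k,n}$.

| Vehicle | Slots | Rate limit | Demand |
|---|---|---|---|
| 1 | $1,\dots,n$ | $1$ | $n-k$ |
| 2 | $n+1,\dots,T$ | $1-\kappa$ | $(T-n)(1-\kappa)$ |
| 3 | $1,\dots,T$ | $1$ | $k+(T-n)\kappa-D$ |

Every schedule of this fleet lies in $Z_{k,n}$. Conversely, any point of $Z_{k,n}$ is served by giving priority to vehicles 1 and 2 and the remainder to vehicle 3.

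Since $\bar c=2$,
$$\mathrm{Sav}=\mathbb E\sum_t(c_t-2)z_t\le\mathbb E\sum_tc_tz_t.$$

To bound the offline savings, divide $[n]$ into $k$ blocks of length $n/k$, which is an integer of size at least $64$. Set $z_t=1$ at the highest price of each block and $z_t=0$ elsewhere in $[n]$. Spread $D-k$ evenly over the later slots. This is feasible because $D/(T-n)\le\kappa$.

A price has the law of $U^{-1/2}$ with $U$ uniform. By Jensen's inequality, the maximum of $m$ prices has mean at least $\sqrt{m+1}$. Hence
$$\mathrm{Sav}^*\ge k\big(\sqrt{n/k}-2\big)\ge\tfrac12\sqrt{kn}.\tag{A.1}$$

### Step 2. Hide the parameters

Call a history $z_{<t}$ *early* for $(k,n)$ if $t+w-1\le n$ and $z([t-1])\le k-w-1$. The empty history is early, and so is every prefix of an early history.

**Lemma 2.** *At an early history, the MEF of $Z_0$ is an $\varepsilon$-accurate version of the MEF of $Z_{k,n}$.*

*Proof.* Fix window actions $v\in[0,1]^w$. There remain $N\ge T/2+1$ slots, whose sum must equal some $\rho\in[1,D]$. In both instances, the continuations lie in the simplex of nonnegative vectors with sum $\rho$.

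Every point of this simplex whose coordinates are all at most $\kappa$ is feasible in both instances. Indeed, it gives $z([n])\le k-1+n\kappa\le k$. A given coordinate of a uniform point of the simplex exceeds $\kappa$ with probability
$$(1-\kappa/\rho)^{N-1}\le e^{-\kappa T/(2D)}=e^{-2W}.$$
Put $\eta=Te^{-2W}$. The continuation volumes therefore satisfy
$$(1-\eta)\,\mathrm{vol}_0(v)\le\mathrm{vol}_{k,n}(v)\le\mathrm{vol}_0(v)\qquad\text{for all }v\in[0,1]^w.$$
After normalization, the ratio of the two densities lies in $[1-\eta,(1-\eta)^{-1}]$. For large $T$, $-\ln(1-\eta)\le e^{-W}\le\varepsilon$. ∎

On $Z_{k,n}$, send the MEF of $Z_0$ at early histories and the exact MEF at all others. By Lemma 2, this scheme is $\varepsilon$-accurate.

### Step 3. Reduce to one reference run

The price law satisfies $\mathbb E(c_t-\lambda)_+\le1/\lambda$ for every $\lambda>0$. Also,
$$cz\le\lambda z+\gamma(c-\lambda)_+\qquad\text{for }0\le z\le\gamma.\tag{A.2}$$
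Optimizing $\lambda$ shows that any random amounts $z_t\in[0,\gamma]$ on at most $N$ fixed slots, with total at most $L$, satisfy
$$\mathbb E\sum_tc_tz_t\le2\sqrt{\gamma NL}.\tag{A.3}$$

Let $z^0$ be the controller's run on $Z_0$ with exact MEF. Write $h_t=z^0([t])$, with $h_t=0$ for $t\le0$. Let $z$ be its run on $Z_{k,n}$ with the same prices and private randomness. Let $\sigma$ be the last time $t$ at which $z_{<t}$ is early. We split the slots into three groups.

- For $t\le\sigma$, the two runs receive the same messages. Thus $z_t=z_t^0$, $t\le n$ and $h_t\le k$.
- On $\sigma<t\le n$, the total of $z_t$ is at most $w+1\le2W$. This is because either fewer than $w$ slots remain or less than $w+1$ of the budget remains. By (A.3), these slots contribute at most $2\sqrt{2Wn}\le\sqrt{2kn/\Gamma}$.
- By (A.3), the slots $t>n$ contribute at most $2\sqrt{\kappa TD}=4W^{3/2}\Gamma^2\le\sqrt{kn/\Gamma}$.

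Since $3\Gamma^{-1/2}\le2/J$, the savings on $Z_{k_i,n_j}$ satisfy
$$\mathrm{Sav}\le M_{ij}+\frac2J\sqrt{k_in_j},\qquad M_{ij}:=\mathbb E\sum_{t\le n_j}c_tz_t^0\,\mathbf 1\{h_t\le k_i\}.\tag{A.4}$$

### Step 4. Average over deadlines and budgets

Put $\tau_t=\max\{t,n_1\}$ and $H_t=\max\{h_{t-w},k_1\}$. Summing geometric series gives
$$\sum_{j:\,n_j\ge t}n_j^{-1/2}\le2\tau_t^{-1/2},\qquad\sum_{i:\,k_i\ge h_t}k_i^{-1/2}\le2H_t^{-1/2}.$$

The actions up to time $t-w$ are chosen before $c_t$ is revealed, so $H_t$ is independent of $c_t$. Applying (A.2) with $\gamma=1$ and $\lambda=\sqrt{\tau_t/H_t}$ yields
$$\sum_{i,j}\frac{M_{ij}}{\sqrt{k_in_j}}\le4\sum_{t\le n_J}\mathbb E\frac{c_tz^0_t}{\sqrt{\tau_tH_t}}\le4\sum_{t\le n_J}\Big(\mathbb E\frac{z_t^0}{H_t}+\frac1{\tau_t}\Big).$$

Let $\Lambda=1+(J-1)\ln4$. Then $\sum_{t\le n_J}1/\tau_t\le\Lambda$. Moreover, $\max\{h_t,k_1\}\le H_t+w\le2H_t$, so on every path
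$$\sum_t\frac{z_t^0}{H_t}\le2\int_0^D\frac{dh}{\max\{h,k_1\}}=2\Lambda .$$

The sum over the $J^2$ pairs is therefore at most $12\Lambda\le17J$. Some pair has $M_{ij}\le(17/J)\sqrt{k_in_j}$. For this pair, (A.1) and (A.4) give $\mathrm{Sav}\le(38/J)\,\mathrm{Sav}^*$. ∎

**Remark 1.** Replacing $c_t$ by $\min\{c_t,T\}$ preserves all the upper bounds. It lowers each expected block maximum by at most $1$, so the bound $\frac12\sqrt{kn}$ in (A.1) still holds. Dividing by $T$ then gives prices in $[0,1]$ with the same ratio.

## B PROOFS OF THEOREMS 5.2 AND 5.3

### B.1 The loss of offline value

Fix $q\in(0,1)$ and a history $u_{<t}$. For $y\in[\underline u_t,\overline u_t)$, let
$$G_y(\tau)=\Pr\big(m_t(R_\tau)>y\big),\qquad R_\tau\subseteq\{t+1,\dots,T\}.$$
Abbreviate $G=G_y(q)$, $P=P_t(y)$, $a=P(1-q)$ and $b=q(1-P)$.

Take $R_q$ independent of $u_t$. By (1), and since the remaining total falls by $u_t$,
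$$\begin{aligned}\Phi_q(f_t)-\mathbb E\Phi_q(f_{t+1})&=q\,\mathbb Em_t(R_q)+\mathbb E\big(u_t-m_t(R_q)\big)_+-q\,\mathbb Eu_t\\&=\int_{\underline u_t}^{\overline u_t}\big(qG+P(1-G)-qP\big)\,dy\\&=\int_{\underline u_t}^{\overline u_t}\big(a(1-G)+bG\big)\,dy .\end{aligned}$$

The left sides telescope in expectation to $\Phi_q(f)$. The contribution of this step to $\mathrm{Sav}_q$ is $\int\min\{a,b\}\,dy$. Hence $\mathrm{Sav}_q\ge\Phi_q(f)/K$ provided that, at all histories and levels,
$$a(1-G)+bG\le K\min\{a,b\}.\tag{B.1}$$

### B.2 Proof of Theorem 5.3

First take exact feedback. Generating the random order by independent uniform labels shows that $P=\int_0^1G_y(\tau)\,d\tau$.

Take independent sets $R_q$ and $R_\tau$. If $m_t>y$ on their union, then $m_t>y$ on both. If $m_t\le y$ on their intersection, then $m_t\le y$ on both. Therefore
$$G_y(q+(1-q)\tau)\le G\,G_y(\tau),\qquad 1-G_y(q\tau)\le(1-G)\big(1-G_y(\tau)\big).\tag{B.2}$$

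Integrating over $\tau$ gives
$$P\le q+(1-q)GP,\qquad 1-P\le(1-q)+q(1-G)(1-P).$$
These rearrange to $a(1-G)\le b$ and $bG\le a$. Each term on the left of (B.1) is thus at most $\min\{a,b\}$, and (B.1) holds with $K=2$.

At any given history, $\varepsilon$-accurate feedback changes $a$ and $b$ by factors in $[e^{-\varepsilon},e^\varepsilon]$ and leaves $G$ unchanged. So (B.1) holds with $K=2e^{2\varepsilon}$. Lemma 1 completes the proof. ∎

### B.3 Proof of Theorem 5.2

Let $L=\lceil\log_4T\rceil$. Draw $j$ once, uniformly from $\{-L,\dots,L\}$, and define $\theta$ by $\theta/(1-\theta)=4^j$. Choose $u_t=\overline u_t$ if $\xi_t<\theta$, and $u_t=\underline u_t$ otherwise. This is quantile control with $P=\theta$ on $[\underline u_t,\overline u_t)$.

For each $q$, some $j$ satisfies (B.1) with $K=2$ at all histories and levels.

- If $q/(1-q)\in[4^{-L},4^L]$, choose $j$ with $a/b\in[\frac12,2]$. The left side of (B.1) is at most $\max\{a,b\}$.
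- If $q/(1-q)<4^{-L}$, choose $j=-L$. Then $b\le a$ and $1-G\le\Pr(R_q\ne\emptyset)\le Tq$. Hence $a(1-G)\le\theta Tq\le b$.
- If $q/(1-q)>4^L$, choose $j=L$. Then $a\le b$ and $G\le\Pr(R_q\ne\{t+1,\dots,T\})\le T(1-q)$. Hence $bG\le(1-\theta)T(1-q)\le a$.

Every other $j$ gives $\mathrm{Sav}_q\ge0$. Averaging over $j$ and applying Lemma 1 proves the theorem. ∎

## C PROOFS OF THEOREM 5.4 AND COROLLARY 5.1

Let the matroid $\mathcal M$ be represented by an $r\times T$ matrix $M$ of rank $r$ over a field $\mathbb K$. Identify $S$ with its set of bases. Fix $q\in(0,1)$ and let
$$V=\max_{y\in\operatorname{conv}S}\sum_t\phi_q(y_t).$$
With $P_t$ as in Corollary 5.1, we prove
$$\sum_t\mathbb E\,\phi_q(P_t)\ge V/2.\tag{C.1}$$
We write the left side as an average weight of bases, and then match the bases so that every matched pair has total weight at least $V$.

For disjoint $X,Y\subseteq[T]$, define
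$$Q(X,Y)=\{B\in S:X\subseteq B,\ B\cap Y=\emptyset\},\qquad\omega(X,Y)=(1-q)|X|+q|Y|.$$

### Step 1. Interpret savings as prediction errors

Reveal a basis $B$ slot by slot, and predict $t\in B$ exactly when $P_t>q$. Let $X_B$ be the set of elements wrongly predicted absent, and $Y_B$ the set wrongly predicted present. Put $\omega_B=\omega(X_B,Y_B)$.

The conditional expected weight of an error at time $t$ is $(1-q)P_t$ if $P_t\le q$, and $q(1-P_t)$ otherwise. In both cases it equals $\phi_q(P_t)$. Thus
$$\sum_t\mathbb E\,\phi_q(P_t)=\frac1{|S|}\sum_B\omega_B.\tag{C.2}$$

Order the bases lexicographically by their sequences of error indicators. Suppose $B'\in Q(X_B,Y_B)$ and $B'\ne B$. At the first slot where they differ, both receive the same prediction, so exactly one has an error. It must be $B'$, since $B'$ agrees with $B$ at all errors of $B$. Hence
$$B\text{ is the least member of }Q(X_B,Y_B).\tag{C.3}$$

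### Step 2. Bound the weight needed to isolate a basis

**Lemma 3.** *If $|Q(X,Y)|=1$, then $\omega(X,Y)\ge V$.*

*Proof.* Let $Q(X,Y)=\{B\}$. Every $e\notin B\cup Y$ is spanned by $X$. Otherwise $e$ could replace an element of $B\setminus X$, giving a second member.

So $I=X\cup([T]\setminus(B\cup Y))$ has rank $|X|$, and its complement has $r-|X|+|Y|$ elements. Every $y\in\operatorname{conv}S$ satisfies $y(I)\le|X|$ and $y(I^c)\ge r-|X|$. Therefore
$$\sum_t\phi_q(y_t)\le(1-q)y(I)+q\big(|I^c|-y(I^c)\big)\le(1-q)|X|+q|Y|.\qquad∎$$

### Step 3. Construct a functional that vanishes at low weight

Adjoin independent indeterminates $b_1,\dots,b_r,g_1,\dots,g_T$ to $\mathbb K$. Linear combinations below are taken over the resulting field.

For a basis $B$, let $x(B)$ be the solution of $Mx=b$ supported on $B$. Let $s(B)$ be the vector in $g+\operatorname{rowspace}(M)$ that vanishes on $B$. These are the basic solution and the reduced costs of a generic linear program. Because $b$ and $g$ are indeterminates,
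$$x_e(B)\ne0\iff e\in B,\qquad s_e(B)\ne0\iff e\notin B .$$

View $x_e$ and $s_e$ as functions on $S$. Then $x_es_e=0$. For nonzero $\lambda\in\mathbb K^r$ and nonzero $\zeta\in\mathbb K^T$ with $M\zeta=0$, we also have
$$\sum_e(\lambda^\top M)_e\,x_e=\lambda^\top b\ne0,\qquad\sum_e\zeta_es_e=\zeta^\top g\ne0.\tag{C.4}$$
The right sides are constants.

The function $\mu_{X,Y}=\prod_{e\in X}x_e\prod_{e\in Y}s_e$ has support exactly $Q(X,Y)$. For any function $h$ on $S$, define
$$\mathcal R(h)=\sum_{B\in S}\frac{h(B)}{\Delta(B)},\qquad\Delta(B)=\det(M_B)^2\prod_{e\in B}x_e(B)\prod_{e\notin B}s_e(B).$$
The next identity is of Euler–Jacobi type. We prove it directly.

**Lemma 4.** *$\mathcal R(\mu_{X,Y})=0$ unless $|Q(X,Y)|=1$.*

*Proof.* Write $Q=Q(X,Y)$ and use induction on $|Q|$. The empty case is trivial.

*Case $|Q|=2$.* By basis exchange, $Q=\{B,B'\}$ with $B'=B-e+e'$. Let $N=M_B^{-1}M$, with rows indexed by $B$, and let $\alpha=N_{e,e'}\ne0$. Pivoting gives
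$$\det(M_{B'})^2=\alpha^2\det(M_B)^2,\qquad x_{e'}(B')=x_e(B)/\alpha,\qquad s_e(B')=-s_{e'}(B)/\alpha .$$

For $i\in B\setminus X$ other than $e$, we have $N_{i,e'}=0$, since otherwise $B-i+e'$ would be a third member of $Q$. So the pivot leaves $x_i$ unchanged. Likewise, for $i\notin B\cup Y$ other than $e'$, we have $N_{e,i}=0$, and the pivot leaves $s_i$ unchanged.

The factors indexed by $X$ and $Y$ cancel in $\mu_{X,Y}/\Delta$. The remaining denominator is multiplied by $\alpha^2\cdot\alpha^{-1}\cdot(-\alpha^{-1})=-1$. The two terms therefore sum to zero.

*Case $|Q|\ge3$.* The members of $Q$ correspond to the bases of the minor $\mathcal M'=\mathcal M/X\setminus Y$. This minor has a circuit $C$ with $|C|\ge2$. There is a kernel vector of $M$ whose support contains $C$ and lies in $C\cup X$. Multiply the second relation of (C.4) by $\mu_{X,Y}$. Since $x_es_e=0$, this expresses $\mu_{X,Y}$ as a linear combination of the functions $\mu_{X,Y+e}$ with $e\in C$.

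No element of $C$ is a loop of $\mathcal M'$, so each $Q(X,Y+e)$ is a proper subset of $Q$. If none of them is a singleton, induction finishes the proof.

Otherwise, $\mathcal M'\setminus e$ has a unique basis for some $e\in C$. The nonloops of $\mathcal M'$ are then this basis together with $e$, and $C$ is the only circuit among them. Each basis of $\mathcal M'$ consists of all nonloops except one element of $C$. Thus $|C|=|Q|\ge3$, and any pair $\{e,e'\}\subseteq C$ is a cocircuit of $\mathcal M'$.

Consequently, some row-space vector of $M$ has support containing $\{e,e'\}$ and lying in $\{e,e'\}\cup Y$. The first relation of (C.4) expresses $\mu_{X,Y}$ as a combination of $\mu_{X+e,Y}$ and $\mu_{X+e',Y}$. Both have support of size $|Q|-1\ge2$, so induction applies. ∎

**Lemma 5.** *If $\omega(X,Y)+\omega(X',Y')<V$, then $\mathcal R(\mu_{X,Y}\,\mu_{X',Y'})=0$.*

*Proof.* We claim that $x_e\mu_{X,Y}$ is a combination of functions $\mu_{X'',Y}$ with $X''\cap Y=\emptyset$ and $|X''|\le|X|+1$. This is immediate if $\mu_{X,Y}=0$ or $e\notin X$. Otherwise $X$ is independent, so we can choose $\lambda$ with $\lambda^\top M$ equal to $1$ at $e$ and $0$ on $X-e$. Then (C.4) writes $x_e$ as a constant plus a combination of the $x_i$ with $i\notin X$. This proves the claim.

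Similarly, multiplication by $s_e$ increases $|Y|$ by at most one. In the nontrivial case, $e\in Y$ and the columns outside $Y$ span. We then use a kernel vector equal to $1$ at $e$ and $0$ on $Y-e$.

Multiplying one factor at a time, the product becomes a combination of functions $\mu_{X'',Y''}$ with $\omega(X'',Y'')<V$. By Lemmas 3 and 4, $\mathcal R$ vanishes on each of them. ∎

### Step 4. Match the bases

Write $\mu_B=\mu_{X_B,Y_B}$. By (C.3), the square matrix $E=(\mu_B(B'))_{B,B'}$ is triangular with nonzero diagonal. Hence
$$\big(\mathcal R(\mu_B\mu_{B'})\big)_{B,B'}=E\,\operatorname{diag}(1/\Delta)\,E^\top$$
is nonsingular. Some term in the expansion of its determinant is nonzero. So there is a permutation $\pi$ of $S$ with $\mathcal R(\mu_B\mu_{\pi(B)})\ne0$ for every $B$.

Lemma 5 gives $\omega_B+\omega_{\pi(B)}\ge V$. Summing over $B$ and using (C.2) proves (C.1).

*Proof of Theorem 5.4.* Let $f$ be the rank function. Choose a basis maximizing $|B\cap R_q|$, and let $y\in\operatorname{conv}S$ be its expected indicator vector. Then
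$$\Phi_q(f)=\sum_t\big(\Pr(t\in B\cap R_q)-qy_t\big)\le\sum_t\phi_q(y_t)\le V.$$
With exact MEF, quantile control produces a uniform basis. So (C.1) gives $\mathrm{Sav}_q\ge\Phi_q(f)/2$.

For any feedback with on/off actions,
$$\mathrm{Sav}_q=\sum_t\ \sum_{v\in\{0,1\}^{t-1}}\min\big\{(1-q)\Pr(u_{\le t}=(v,1)),\ q\Pr(u_{\le t}=(v,0))\big\}.$$
Under $\varepsilon$-accurate MEF, each of these probabilities is at least $e^{-\varepsilon T}$ times its exact value. Lemma 1 completes the proof. ∎

*Proof of Corollary 5.1.* The kernel $\phi_q(p)$ is the Green's function of $-d^2/dp^2$ on $[0,1]$ with zero boundary values. Hence $\phi=\int\phi_q\,\nu(dq)$ for the nonnegative measure $\nu=-\phi''$ on $(0,1)$. Integrate (C.1) against $\nu$, using $V\ge\sum_t\phi_q(y_t)$ for each $q$. ∎
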